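# Optimal Random Features for Polynomial Kernels: Variance, Depth and Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature approximations of the polynomial kernel $(x^\top y)^p$ have been improved by complex weights, structured weights and hierarchical constructions. Each improvement was established for a particular distribution of features, leaving open how far any such method can go. We answer this question for high-dimensional inputs. First, among all unbiased sketches built from $D$ products of linear forms, with arbitrarily dependent weights and arbitrary linear post-processing, the smallest worst-case variance is exactly $(2^p-1)/D$. Complex polynomial sketches attain it, whereas real product features without post-processing cannot improve on $(3^p-1)/D$. Second, an unbiased sketch with $\Delta$ layers of products and bounded variance needs width $\exp(\Theta(p^{1/\Delta}))$, up to polynomial factors. Hence the least depth that permits polynomial width is $(1+o(1))\log p/\log\log p$. Third, for possibly biased features with one hidden layer of $D$ units and arbitrary activations, the optimal root mean squared error is of order $1/(p\log D)$ throughout $p^3\le D\le e^{cp}$. The first two results rest on a connection between the variance of a sketch and the partial derivative methods of algebraic complexity theory.

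## 1. Introduction

Kernel methods and Gaussian processes become expensive on large datasets because they work with all pairwise kernel values. Random features (Rahimi and Recht, 2007) reduce this cost by replacing the kernel with an inner product of explicit random vectors. The error of this estimate determines how many features are needed.

For polynomial kernels, the standard features are products of random linear forms (Kar and Karnick, 2012). TensorSRHT (Hamid et al., 2014) and TensorSketch (Pham and Pagh, 2013) are also of this type, with dependent weights and, in the second case, a final Fourier transform. We call such sketches *flat*. Wacker et al. (2024) computed the variances of several flat sketches and found that complex weights improve the dependence on the degree from $3^p$ to $2^p$. They also optimized the allocation of features to the terms of a Maclaurin expansion. Later work obtained similar gains with real outputs (Wacker et al., 2023) and for TensorSketch (Sharma et al., 2026).

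Two other approaches avoid exponential growth. Hierarchical sketches multiply a few factors at a time, over many layers (Ahle et al., 2020; Cazeaux et al., 2026). Spherical random features keep a single layer and accept a bias (Pennington et al., 2015). Can a better distribution of weights improve on $2^p$? Are many layers necessary? Does the bias disappear if the single layer is designed better?

The existing lower bounds do not settle these questions. Those of Wacker et al. (2024, Section 3.3), Ahle et al. (2020, Appendix A) and the exponential bounds of Meyer and Avron (2023) concern independent weights or particular sketches. Meyer et al. (2025) prove exponential lower bounds for general rank-one measurements under a conditioning assumption. Their hard inputs are general tensors, whereas a kernel sketch only has to handle $x^{\otimes p}$. We prove bounds for the kernel problem itself, without assumptions on independence or conditioning. Our contributions are as follows.

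**Exact optimal variances.** We reduce the design of an optimal sketch with a given architecture to a deterministic extremal problem, and show that the only randomness needed is one complex Gaussian matrix (Theorem 2). We solve this problem exactly for three architectures (Theorem 3). In particular, the complex sketches of Wacker et al. (2024) are optimal among all flat sketches in high dimension, including the constant. We also determine the optimum for real product features (Theorem 4) and for Maclaurin sketches of dot product kernels (Theorem 5).

**A depth hierarchy.** With $\Delta$ product layers, width $e^{p^{1/\Delta}/15}/16$ is necessary for variance at most one, and width $12p^24^{p^{1/\Delta}}$ is sufficient (Theorem 7). To our knowledge, this is the first proof that sketches of polynomial size for this kernel require growing depth.

**The optimal error of one hidden layer.** We determine, up to constants, the best error of features with one hidden layer, over all activations, weight distributions and output layers (Theorem 9). It decreases only logarithmically in the width until the width is exponential in $p$.

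Section 2 fixes notation. Sections 3, 4 and 5 present the three contributions. Longer proofs are in the appendix.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $(M)_p=M(M+1)\cdots(M+p-1)$. Throughout, $g$ is a standard real Gaussian vector and $z$ is a standard complex Gaussian vector, with $\mathbb E|z_i|^2=1$. For $g\in\mathbb R^d$,

$$\mu_n:=\mathbb E|g|^{2n}=\prod_{j=0}^{n-1}(d+2j)\le d^ne^{n^2/d}. \tag{1}$$

We use Wick's formula and the Hermite expansion (Janson, 1997). The Wick power $:\!g^{\otimes n}\!:$ equals $g^{\otimes n}$ plus terms of degrees $n-2,n-4,\dots$. Wick powers of different orders are orthogonal, and $\mathbb E|\langle T,:\!g^{\otimes n}\!:\rangle|^2=n!|T|^2$ for symmetric $T$. The pairing $\langle\cdot,\cdot\rangle$ of tensors is bilinear.

A *form* is a homogeneous complex polynomial. A *form map* of degree $p$ is a finite vector $F=(F_a)$ of forms $F_a(u)=\langle T_a,u^{\otimes p}\rangle$, with $T_a$ symmetric. For $F\ne0$, define

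$$\|F\|^2:=\mathbb E|F(z)|^2=p!\sum_a|T_a|^2,\qquad \kappa(F):=\frac{\mathbb E|F(z)|^4}{\|F\|^4}.$$

For index tuples $I,I'$ of length $r$ and $J$ of length $p-r$, put

$$R_r(F)_{I,I'}:=\frac{\sum_{a,J}T_a(I,J)\overline{T_a(I',J)}}{\sum_a|T_a|^2}.$$

This matrix is positive semidefinite with trace one. Its rank, denoted $h_r(F)$, is the dimension of the span of all partial derivatives of order $p-r$ of the $F_a$.

### 2.2 Polynomial Sketches

A *sketch* is a random form map $\Phi$ of degree $p$ in $d$ variables. Its approximate kernel is $\hat k(x,y)=\Phi(x)^\top\overline{\Phi(y)}$. We call it *unbiased* if $\mathbb E\,\mathrm{Re}\,\hat k(x,y)=(x^\top y)^p$ for all $x,y\in\mathbb R^d$. Its worst-case variance is

$$V(\Phi):=\sup_{x,y\in\mathbb R^d,\ |x|=|y|=1}\mathbb E\,|\hat k(x,y)-(x^\top y)^p|^2 .$$

Our lower bounds on $V$ use only $x=y$, so they also apply to the estimator $\mathrm{Re}\,\hat k$.

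Restricting unbiased features to forms loses nothing. For any unbiased feature map, a real relation $\sum_ic_ix_i^{\otimes p}=0$ implies $\mathbb E|\sum_ic_i\Phi(x_i)|^2=0$. The map therefore has a version that is linear in $x^{\otimes p}$.

The tensors $x^{\otimes p}$ span the real symmetric tensors. Unbiasedness thus says that $\mathbb E\,\mathrm{Re}\sum_aT_aT_a^*$ is the projector onto symmetric tensors. Taking traces gives

$$\mathbb E\|\Phi\|^2=(d)_p\ge d^p. \tag{2}$$

## 3. Optimal Polynomial Sketches

We first characterize the optimal variance of a general architecture in Section 3.1. We evaluate it for flat sketches in Section 3.2, consider real weights in Section 3.3, and turn to dot product kernels in Section 3.4.

### 3.1 Reduction to a Deterministic Problem

The identity below is the symmetric counterpart of a variance formula of Meyer and Avron (2023, Theorem 9).

**Lemma 1.** *For nonzero form maps $F,G$ of degrees $p,q$,*

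$$\mathbb E|F(g)|^2|G(g)|^2\ \ge\ \mathbb E|F(z)|^2|G(z)|^2=\|F\|^2\|G\|^2\sum_{r=0}^{\min(p,q)}\binom pr\binom qr\operatorname{tr}\big(R_r(F)R_r(G)\big). \tag{3}$$

*Every term of the sum is nonnegative, and the term $r=0$ equals one. In particular,*

$$\kappa(F)=\sum_{r=0}^p\binom pr^2\operatorname{tr}R_r(F)^2\ \ge\ 1+\sum_{r=1}^p\frac{\binom pr^2}{h_r(F)}. \tag{4}$$

*Proof.* Wick's formula for $\mathbb E[F_a\overline{F_a}G_b\overline{G_b}]$ sums over matchings of unconjugated with conjugated indices. Exactly $p!q!\binom pr\binom qr$ matchings send $r$ indices of $F_a$ to $\overline{G_b}$. By symmetry, they all give the same contraction. Summing over $a,b$ proves the equality in (3).

For a form $Q=\langle T,u^{\otimes n}\rangle$, the top Hermite component of $Q(g)$ has squared norm $n!|T|^2=\mathbb E|Q(z)|^2$. Applying this to $Q=F_aG_b$ proves the inequality in (3). Finally, a positive semidefinite matrix $R$ of trace one satisfies $\operatorname{tr}R^2\ge1/\operatorname{rank}R$. ∎

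An *architecture* $\mathcal A$ is a set of form maps of degree $p$, in any number of variables, that is closed under scalar multiplication and complex linear substitution of the variables. Let $\kappa(\mathcal A)$ be the infimum of $\kappa$ over its nonzero members. Let $V_d^*(\mathcal A)$ be the infimum of $V(\Phi)$ over unbiased sketches on $\mathbb R^d$ whose realizations lie in $\mathcal A$.

**Theorem 2.** *For every architecture and every $d$,*

$$e^{-4p^2/d}\kappa(\mathcal A)-1\ \le\ V_d^*(\mathcal A)\ \le\ \kappa(\mathcal A)-1 .$$

*Moreover, if $F\neq0$ and $Z$ has independent standard complex Gaussian entries, then $\Phi(x)=F(Zx)/\|F\|$ is unbiased and $V(\Phi)=\kappa(F)-1$.*

*Proof.* Let $\Phi$ be unbiased with realizations in $\mathcal A$, and let $x$ be uniform on the unit sphere. Homogeneity, (3), Jensen's inequality, (1) and (2) give

$$\mathbb E\,\hat k(x,x)^2=\frac{\mathbb E|\Phi(g)|^4}{\mu_{2p}}\ge\kappa(\mathcal A)\frac{(\mathbb E\|\Phi\|^2)^2}{\mu_{2p}}\ge e^{-4p^2/d}\kappa(\mathcal A). \tag{5}$$

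This proves the lower bound.

For the upper bound, take $\Phi(x)=F(Zx)/\|F\|$ and unit vectors with $x^\top y=t$. In Wick's formula, a pairing between $Zx$ and $\overline{Zy}$, or between their conjugates, contributes a factor $t$. The count in Lemma 1 gives

$$\mathbb E\hat k(x,y)=t^p,\qquad \mathbb E|\hat k(x,y)-t^p|^2=\sum_{r=1}^p\binom pr^2\operatorname{tr}R_r(F)^2\;t^{2(p-r)}.$$

The last expression is largest at $t=1$, where it equals $\kappa(F)-1$. ∎

### 3.2 Optimal Variance of Flat Sketches

We consider three architectures. In each, the number of output coordinates is unrestricted.

**Theorem 3.** *The following values are exact and are attained by the indicated maps.*

| | Every coordinate of $F$ is | $\kappa(\mathcal A)-1=\lim_{d\to\infty}V^*_d(\mathcal A)$ | Optimal $F(u)$ |
|---|---|---|---|
| (i) | a linear combination of the same $D$ products of $p$ linear forms | $\dfrac{2^p-1}{D}$ | $\big(\prod_{i=1}^pu_{ij}\big)_{j\le D}$ |
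| (ii) | a linear combination of the same $D$ $p$-th powers of linear forms | $\dfrac{\binom{2p}{p}-1}{D}$ | $(u_j^p)_{j\le D}$ |
| (iii) | a polynomial in the same $M$ linear forms | $\dfrac{(M+p)_p}{(M)_p}-1$ | $u^{\otimes p}$, $u\in\mathbb C^M$ |

*Proof.* Every derivative of order $p-r$ of a product of $p$ linear forms is a combination of its $\binom pr$ subproducts of degree $r$. Hence $h_r\le D\binom pr$ in case (i). Likewise, $h_r\le D$ in case (ii), and $h_r\le(M)_r/r!$ in case (iii). Substituting into (4) gives the lower bounds. The third uses the Chu–Vandermonde identity

$$\sum_{r=0}^p\binom pr^2\frac{r!}{(M)_r}=\frac{(M+p)_p}{(M)_p}.$$

For the first two maps in the table, $|F(z)|^2$ is a sum of $D$ i.i.d. variables. Their relative variances are $2^p-1$ and $(2p)!/p!^2-1$, respectively. For the third map, $\kappa(F)=(M)_{2p}/(M)_p^2$. ∎

The count of derivatives is the one used by Nisan and Wigderson (1996). Ranks of derivative matrices have been bounded through traces by Kayal et al. (2017) and García-Marco et al. (2017). For $D=1$, the bound in (i) is a permanental inequality due to Pate (1984). The link made here is that these traces add up to the variance of a sketch.

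**Consequences.** Case (i) contains all the flat sketches in the introduction. Its optimal sketch is the complex Gaussian sketch of Wacker et al. (2024). Their complex Rademacher sketch has no larger variance, so it is asymptotically optimal as well.

The dimension need only be polynomial in $p$. By Theorem 2, a flat sketch with variance $\varepsilon^2\le1$ requires

$$D\ge(1-o(1))\,\frac{2^p-1}{\varepsilon^2}\qquad\text{as } d\varepsilon^2/p^2\to\infty.$$

In this regime, orthogonal weights, hashing, importance weights and linear post-processing cannot improve the leading constant.

The value in case (iii) is at least $p^2/M$. Thus, in the same regime, every unbiased sketch needs $(1-o(1))p^2/\varepsilon^2$ linear measurements of its input, whatever it computes afterwards.

### 3.3 Comparing Real and Complex Sketches

A *real product sketch* has $D$ coordinates, each a product of $p$ real linear forms. The joint distribution of the weights is arbitrary. This class contains the real Gaussian and Rademacher sketches and real TensorSRHT. It is not closed under complex substitutions, so it needs a separate argument, given in Appendix A.1.

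**Theorem 4.** *For fixed $p$ and $D$, the infimum of $V(\Phi)$ over unbiased real product sketches tends to $(3^p-1)/D$ as $d\to\infty$.*

The exponential advantage of complex weights therefore holds against every distribution of real weights.

### 3.4 Dot Product Kernels

Let $k(x,y)=\sum_{n=1}^pa_n(x^\top y)^n$ with $a_n\ge0$, not all zero. We omit the constant term, which needs no approximation. A *Maclaurin sketch* is a concatenation $\Phi=(\Phi_1,\dots,\Phi_p)$, where $\Phi_n$ is of type (i) with degree $n$ and $D_n$ products, and $\sum_nD_n\le D$. The allocation may be random and the blocks may be dependent. Unbiasedness and $V$ now refer to $k$.

**Theorem 5.** *Put $a=\sum_na_n$ and $S=\sum_na_n\sqrt{2^n-1}$. Every unbiased Maclaurin sketch satisfies*

$$V(\Phi)\ge e^{-4p^2/d}\Big(a^2+\frac{S^2}{D}\Big)-a^2 .$$

*Independent complex Gaussian sketches with $D_n=\lceil Da_n\sqrt{2^n-1}/S\rceil$ have $V\le S^2/D$ and use at most $D+p$ products.*

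The proof is in Appendix A.2. Complex weights combined with a variance-minimizing allocation are thus minimax optimal in this class as $d\to\infty$, up to rounding.

## 4. Hierarchical Polynomial Sketches

We now ask how much each additional layer of products can help.

**Definition 6.** A *product network* of depth $\Delta$ and width $D$ has layers of degrees $1=t_0<t_1<\dots<t_\Delta=p$. Layer $0$ consists of the input coordinates. Layer $\ell\ge1$ has at most $D$ units of degree $t_\ell$. Each unit is a product of any number of factors, and each factor is a complex linear combination of the units of one earlier layer. The outputs are linear combinations of the units of the last layer.

Skip connections and shared weights are allowed, and both the weights and the wiring may be random. Flat sketches have depth one. For $p$ a power of two, the tree of Ahle et al. (2020) has depth $\log_2p$.

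**Theorem 7.** *Let $p\ge2$ and $\Delta\ge1$.*

*(a) Every unbiased sketch computed by product networks of depth at most $\Delta$ and width $D$ satisfies*

$$V(\Phi)\ \ge\ \frac1D\exp\Big(\frac{p^{1/\Delta}-16}{15}-\frac{4p^2}{d}\Big)-1 .$$

*In particular, if $d\ge4p^2$ and $V(\Phi)\le1$, then $D\ge e^{p^{1/\Delta}/15}/16$.*

*(b) For every $d$ and $0<\varepsilon\le1$, there is such a sketch with $V(\Phi)\le\varepsilon^2$ and width at most $12\,p^2\,4^{p^{1/\Delta}}/\varepsilon^2$.*

For $d\ge4p^2$, polynomial width is therefore possible exactly when $p^{1/\Delta}=O(\log p)$. The least such depth is $(1+o(1))\log p/\log\log p$.

The argument of Section 3 cannot prove (a), because a product of nonlinear forms can have very many independent derivatives. However, its low-order derivatives still lie in an ideal with few generators. This is the idea of *shifted* partial derivatives (Kayal, 2012; Gupta et al., 2014). We show that this weaker property also forces a large fourth moment.

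**Proposition 8.** *Let $F\ne0$ have degree $p$, and let $1\le t\le p$. Suppose its coordinates lie in the span of $S$ products of total degree $p$, in which every factor is a form of degree at most $t$. Then*

$$\kappa(F)\ge e^{\lfloor p/(15t)\rfloor}/S .$$

The factors may be arbitrarily expensive to compute. To deduce (a), we find a layer at which the degree jumps and expand the network above it, as Kayal et al. (2014) do for regular formulas. Part (b) uses the tree of Ahle et al. (2020) with a larger branching factor and complex Gaussian sketches at its nodes. The proofs are in Appendix B.

## 5. Biased Features with One Hidden Layer

Finally, we drop unbiasedness and allow nonpolynomial features. A *shallow feature map* of width $D$ has the form

$$\Phi(x)=\sum_{j=1}^D\varphi_j(w_j^\top x),\qquad w_j\in\mathbb C^d,\quad\varphi_j:\mathbb C\to\mathbb C^m. \tag{6}$$

The pairs $(w_j,\varphi_j)$ have any joint distribution, and $m$ is arbitrary. We only require each summand to be square integrable for $x\sim\mathcal N(0,I_d/d)$, almost surely. The functions $\varphi_j$ absorb offsets, activations and a linear output layer. This covers random Fourier features, spherical random features, and their orthogonal and complex variants.

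Let $x=g/\sqrt d$ and $y=g'/\sqrt d$, where $g,g'$ are jointly Gaussian standard vectors with $\mathbb E\,gg'^\top=\rho I_d$. In high dimension, $x$ and $y$ are nearly unit vectors with inner product near $\rho$. Define

$$\operatorname{Err}(\Phi):=\sup_{|\rho|\le1}\Big(\mathbb E\big(\mathrm{Re}\,\hat k(x,y)-(x^\top y)^p\big)^2\Big)^{1/2},$$

where the expectation is over both features and inputs.

**Theorem 9.** *There are absolute constants $c,C>0$ such that the following hold for $d\ge Cp^6$.*

*(a) If $2\le D\le e^{cp}$, every shallow feature map of width $D$ has $\operatorname{Err}(\Phi)\ge\dfrac{c}{p\log D}$.*

*(b) If $2\le p^3\le D\le e^{cp}$ and $d\ge D$, some shallow feature map of width $D$ has $\operatorname{Err}(\Phi)\le\dfrac{C}{p\log D}$.*

The Gaussian kernel $e^{p(t-1)}$ differs from $t^p$ by $O(1/p)$ on $[0,1]$, so Fourier features already reach bias $O(1/p)$ there. By Theorem 9, optimizing the whole layer gains only a factor $\log D$ on this error. In contrast, Theorem 7(b) with logarithmic depth gives standard deviation $O(p/\sqrt D)$ on the unit sphere.

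The proof, in Appendix C, is an uncertainty argument. Small bias forces the Hermite degree of $\Phi$ to concentrate near $p$. A bounded fourth moment and the structure (6) force that degree to spread over a window of order at least $\sqrt{p/\log D}$. The matching construction uses the $p$-th Hermite polynomial, smoothly cut off at distance of order $\sqrt{\log D}$ from the origin.

## 6. Conclusion

We determined the limits of three ways of approximating polynomial kernels in high dimension. Complex product sketches are exactly optimal among flat sketches. Polynomial width requires $(1+o(1))\log p/\log\log p$ product layers. A single biased layer converges logarithmically until its width is exponential.

Our bounds concern mean squared error and do not by themselves give lower bounds on tail probabilities. Apart from Theorem 5, they concern homogeneous kernels. The constants in Theorems 7 and 9 have not been optimized, so these two results describe large degrees. Theorem 7 also assumes that the units of a layer share one degree, and we leave the removal of this assumption open.

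## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 4

On unit vectors with inner product $t$, the real Gaussian sketch has variance $((1+2t^2)^p-t^{2p})/D\le(3^p-1)/D$. It remains to prove the lower bound.

**Harmonic products.** Let $f\neq0$ be a harmonic product of $p$ real linear forms. A harmonic polynomial whose value and normal derivative vanish on a hyperplane is zero. Hence $f$ has no repeated factor. For the same reason, $f+f\circ s=0$ when $s$ is the reflection in any of its hyperplanes. These reflections therefore permute the hyperplanes. So $f$ is a multiple of the product $\delta$ of the positive roots of a finite reflection group. This connection is classical; see Agranovsky and Krasnov (2000).

Let $d_1,d_2,\dots$ be the degrees of this group, so that $\sum_i(d_i-1)=p$. With roots of squared length two, the Macdonald–Mehta–Opdam identity (see Etingof, 2010) states that

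$$\mathbb E|\delta(g)|^{2n}=\prod_i\frac{(nd_i)!}{n!},\qquad n=1,2,\dots$$

Consequently,

$$\frac{\mathbb Ef(g)^4}{(\mathbb Ef(g)^2)^2}=\prod_i\frac12\binom{2d_i}{d_i}\ge\prod_i3^{d_i-1}=3^p. \tag{7}$$

**Nearly harmonic products.** For any nonzero real product $f$, put $\eta(f)=\mathbb Ef(g)^2/\|f\|^2\ge1$. Equality means that the lower Hermite components vanish, which holds exactly when $f$ is harmonic. After rotation and scaling, $f$ is described by $p$ unit vectors in $\mathbb R^p$. Fix $0<\xi<1$. By compactness and (7), there is $\eta_0>0$, depending only on $p$ and $\xi$, such that

$$\eta(f)\le1+\eta_0\quad\Longrightarrow\quad\mathbb Ef(g)^4\ge(3^p-\xi)\|f\|^4 .$$

Call $f$ *good* if $\eta(f)\le1+\eta_0$.

**The lower bound.** Let $\Phi=(f_j)$ be unbiased, discard zero coordinates, and put $\alpha_j=\|f_j\|^2/(d)_p$. Then

$$\mathbb E\sum_j\alpha_j=1,\qquad \mathbb E\sum_j\alpha_j\eta(f_j)=\frac{\mu_p}{(d)_p}\longrightarrow1.$$

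Hence $\mathbb E\sum_{j\text{ good}}\alpha_j=1-o(1)$, uniformly over sketches. Using (3) for all other terms, followed by Cauchy–Schwarz and Jensen,

$$\frac{\mathbb E|\Phi(g)|^4}{(d)_p^2}\ge\mathbb E\Big[\Big(\sum_j\alpha_j\Big)^2+(3^p-\xi-1)\sum_{j\text{ good}}\alpha_j^2\Big]\ge1+\frac{3^p-\xi-1}{D}-o(1).$$

Since $\mu_{2p}/(d)_p^2\to1$, averaging over the sphere as in (5) gives $V(\Phi)\ge(3^p-\xi-1)/D-o(1)$. Let $\xi\to0$. ∎

### A.2 Proof of Theorem 5

Comparing homogeneous parts shows that $\Phi_n$ is unbiased for $a_n(x^\top y)^n$. By (2), $\alpha_n:=\|\Phi_n\|^2/(d)_n$ has mean $a_n$. Let $x$ be uniform on the sphere. For each realization, (1), (3) and Theorem 3(i) give

$$\mathbb E_x|\Phi(x)|^4\ge e^{-4p^2/d}\Big[\Big(\sum_n\alpha_n\Big)^2+\sum_{n:D_n>0}\frac{\alpha_n^2(2^n-1)}{D_n}\Big].$$

Since $\alpha_n=0$ when $D_n=0$, Cauchy–Schwarz bounds the last sum below by $(\sum_n\alpha_n\sqrt{2^n-1})^2/D$. Jensen's inequality proves the lower bound. For the stated construction, the variances of the blocks add up to at most $\sum_{n:a_n>0}a_n^2(2^n-1)/D_n\le S^2/D$. ∎

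## Appendix B. Proofs for Section 4

### B.1 Key Lemma

**Lemma 10.** *Let $H\ne0$ be a form map of degree $q$. Suppose its coordinates lie in an ideal generated by at most $m$ forms, each of degree at least $u$. Then, for $0<\theta<1$,*

$$\sum_{r=0}^q\theta^{-r}\binom qr^2\operatorname{tr}R_r(H)^2\ \ge\ \frac{\theta^{-u}}{m}.$$

*Proof.* Give the polynomials in the $M$ variables of $H$ the inner product $\mathbb Ef(z)\overline{f'(z)}$. Forms of different degrees are orthogonal, and multiplication by $z_i$ has adjoint $\partial_i$. Let $\mathcal H_L$ be the space of forms of degree $L$. For a degree-preserving operator $A$, put

$$\omega(A)=(1-\theta)^M\sum_{L\ge0}\theta^L\operatorname{tr}(A|_{\mathcal H_L}).$$

The traces below grow polynomially in $L$, so the sums converge. Note that $\omega(\mathrm{Id})=1$.

Let $P$ be the orthogonal projector onto the ideal. A generator of degree $u'$ contributes at most $\dim\mathcal H_{L-u'}$ dimensions in degree $L$. Hence $\omega(P)\le m\theta^u$.

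The operator $Q=\sum_aH_a(z)\overline{H_a}(\partial)$ is positive semidefinite and degree-preserving, and its range lies in the ideal. By Cauchy–Schwarz,

$$\omega(Q)^2=\omega(PQ)^2\le m\theta^u\,\omega(Q^2). \tag{8}$$

The functional $\omega$ is the Gibbs state of $M$ harmonic oscillators. It obeys Wick's rule (Gaudin, 1960): its value on a product of the operators $z_i,\partial_i$ is the sum, over all pairings, of the products of its values on the pairs, each pair kept in its original order. With $v=\theta/(1-\theta)$, the nonzero pair values are

$$\omega(z_i\partial_i)=v,\qquad\omega(\partial_iz_i)=v+1=v/\theta .$$

Thus $\omega(Q)=v^q\|H\|^2$.

The pairings of $H_a(z)\overline{H_a}(\partial)H_b(z)\overline{H_b}(\partial)$ are those counted in Lemma 1. Only pairs joining the two middle factors have the order $\partial z$. A pairing with $r$ such pairs has weight $v^{2q}\theta^{-r}$. Therefore

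$$\omega(Q^2)=v^{2q}\|H\|^4\sum_r\theta^{-r}\binom qr^2\operatorname{tr}R_r(H)^2 .$$

Substituting into (8) finishes the proof. ∎

### B.2 Proof of Proposition 8

Put $B=p/t$ and $s=\lfloor B/15\rfloor$. Since $\kappa\ge1$, we may assume $s\ge1$. In each product, repeatedly merge two factors whose degrees sum to at most $t$. Afterwards, any two degrees sum to more than $t$. The average degree thus exceeds $t/2$, and the number of factors lies between $B$ and $2B$.

Let $H$ list all derivatives $\partial_{i_1}\cdots\partial_{i_s}F_a$, indexed by $a$ and ordered tuples. Then $R_r(H)=R_r(F)$ for $r\le p-s$. By the product rule, each term of such a derivative leaves all but at most $s$ factors untouched. The coordinates of $H$ therefore lie in the ideal generated by the products with $s$ factors omitted. These generators have degree at least $p-st$, and their number is at most $m=S(2eB/s)^s$.

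Apply Lemma 10 with $\theta=e^{-2/t}$. Writing $\tau=1-r/p$, we have

$$\binom{p-s}{r}\Big/\binom pr=\prod_{i=0}^{s-1}\frac{p-r-i}{p-i}\le\tau^s,\qquad \theta^{-r}\tau^{2s}=e^{2B(1-\tau)}\tau^{2s}\le e^{2B-2s}\Big(\frac sB\Big)^{2s}.$$

The second inequality holds because the maximum over $\tau>0$ is at $\tau=s/B$. Also, $\theta^{-(p-st)}=e^{2B-2s}$. Lemma 10 and (4) now give $(s/B)^{2s}\kappa(F)\ge1/m$. Hence

$$\kappa(F)\ge\frac1S\Big(\frac{B}{2es}\Big)^s\ge\frac{e^s}{S},$$

because $B/s\ge15>2e^2$. ∎

### B.3 Proof of Theorem 7

**Part (a).** Networks of depth at most $\Delta$ and width $D$ form an architecture. By Theorem 2, it suffices to show that $\kappa(F)\ge e^{(p^{1/\Delta}-16)/15}/D$ for each nonzero member. We may assume its depth is exactly $\Delta$, since smaller depth gives a stronger bound.

Put $\sigma_\ell=\sum_{j=\ell}^\Delta p/t_j$. Then $\sigma_\Delta=1$ and $\sigma_0\ge p$. So some $\ell\ge1$ satisfies $\sigma_{\ell-1}\ge p^{1/\Delta}\sigma_\ell$, that is,

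$$p/t_{\ell-1}\ge(p^{1/\Delta}-1)\sigma_\ell. \tag{9}$$

We claim that, for $j\ge\ell$, layer $j$ lies in the span of at most $D^{t_j(1/t_\ell+\dots+1/t_j)}$ products of forms of degree at most $t_{\ell-1}$. For $j=\ell$, the units themselves are such products. For $j>\ell$, take a unit and expand those of its factors that come from layers $\ell,\dots,j-1$. Their degrees sum to at most $t_j$. By induction, the unit lies in the span of at most $D^{t_j(1/t_\ell+\dots+1/t_{j-1})}$ products. There are at most $D$ units, which proves the claim.

Taking $j=\Delta$, we can apply Proposition 8 with $t=t_{\ell-1}$ and $S\le D^{\sigma_\ell}$. By (9),

$$\kappa(F)\ge e^{-1}Y^{\sigma_\ell},\qquad Y:=e^{(p^{1/\Delta}-1)/15}/D .$$

If $Y\ge1$, then $\sigma_\ell\ge1$ gives $\kappa(F)\ge Y/e$. If $Y<1$, the same bound follows from $\kappa(F)\ge1$. The last assertion of (a) uses $2e\cdot e^{16/15}<16$.

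**Part (b).** Let $b=\lceil p^{1/\Delta}\rceil$. We build a tree whose root has degree $p$ and whose leaves have degree one. A node of degree $2\le t\le b$ has $t$ leaves as children. A node of degree $t>b$ has $b$ children of degree $\lfloor t/b\rfloor$ and $t\bmod b$ further leaves. There are at most $\Delta$ levels of internal nodes, and the internal nodes of a level share one degree. There are fewer than $p$ internal nodes, each with fewer than $2b$ children.

Each leaf outputs $x$. A node whose children output $u_1,\dots,u_f$ outputs the vector

$$u=w^{-1/2}\Big(\prod_{i=1}^fz_{ij}^\top u_i\Big)_{j\le w},\qquad w=\lceil2p4^b/\varepsilon^2\rceil,$$

with fresh independent complex Gaussian vectors $z_{ij}$. Conditionally on the children,

$$\mathbb E\,u(x)^\top\overline{u(y)}=\prod_iu_i(x)^\top\overline{u_i(y)},\qquad\mathbb E|u|^4=\Big(1+\frac{2^f-1}{w}\Big)\prod_i|u_i|^4 .$$

The subtrees are independent. So the root is unbiased, and for unit $x$ it satisfies $\mathbb E\hat k(x,x)^2\le(1+4^b/w)^p\le e^{\varepsilon^2/2}$.

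This holds in every dimension. Letting the dimension tend to infinity in (5) shows that the architecture has $\kappa(\mathcal A)\le e^{\varepsilon^2/2}<1+\varepsilon^2$. Theorem 2 then supplies a sketch with $V\le\varepsilon^2$ in any dimension. Its width is at most $pw\le12p^24^{p^{1/\Delta}}/\varepsilon^2$. ∎

## Appendix C. Proofs for Section 5

Here $c,C$ denote absolute constants that may change from line to line.

We first replace the target $(x^\top y)^p$ by $\rho^p$. The variable $\xi=x^\top y-\rho$ is an average of $d$ independent centered subexponential variables, and $|(x^\top y)^p-\rho^p|\le p|\xi|e^{p|\xi|}$. For $d\ge Cp^2$, we have $\mathbb E\xi^4\le C/d^2$ and $\mathbb Ee^{4p|\xi|}\le C$. The replacement therefore changes the error by at most $Cp/\sqrt d$. Under the assumptions of Theorem 9, this is an arbitrarily small multiple of $1/(p\log D)$. Let $\varepsilon$ denote the error with target $\rho^p$.

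### C.1 Proof of Theorem 9(a)

Set

$$r=\lceil\log_2D\rceil,\qquad A=5\cdot10^5,\qquad\tau_0=A\sqrt{r/p}.$$

Choose the constant $c$ of the theorem so small that $r\le p/A^2$. Then $\tau_0\le1$. We derive a contradiction from the assumption

$$125A^2rp\,\varepsilon\le10^{-4}. \tag{10}$$

**Step 1: the Hermite degree concentrates.** For each realization, expand

$$F(g):=\Phi(g/\sqrt d)=\sum_n\langle T_n,:\!g^{\otimes n}\!:\rangle ,$$

where the $T_n$ are $\mathbb C^m$-valued symmetric tensors. With $a_n=n!|T_n|^2$, the mean of $\hat k$ over the inputs is $k_F(\rho)=\sum_na_n\rho^n$. By Jensen's inequality and averaging, some realization satisfies

$$\mathbb E_g(|F|^2-1)^2+\big(k_F(e^{-1/p})-e^{-1}\big)^2+\big(k_F(e^{-2/p})-e^{-2}\big)^2\le3\varepsilon^2 .$$

Fix this realization. Then $|k_F(1)-1|\le2\varepsilon$, and

$$\sum_na_n(e^{-n/p}-e^{-1})^2=k_F(e^{-2/p})-2e^{-1}k_F(e^{-1/p})+e^{-2}k_F(1)\le4\varepsilon .$$

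Rescale $F$ so that $\sum_na_n=1$. Since $|e^{-v}-e^{-1}|\ge\frac15\min(|v-1|,1)$ for $v\ge0$, we obtain

$$\mathbb E|F(g)|^4\le2,\qquad\sum_na_n\min\Big(\frac{(n-p)^2}{p^2},1\Big)\le125\,\varepsilon. \tag{11}$$

**Step 2: a nearly rotation-invariant measure.** Let $f(z)=\sum_nf_n(z)$, with $f_n(z)=\langle T_n,z^{\otimes n}\rangle$, be the Bargmann (1961) transform of $F$. Let $\nu$ be the probability measure with density $|f|^2$ relative to the standard complex Gaussian. Put $u_\tau=\sqrt2\,\mathrm{Re}(e^{i\tau}z)$.

Under $\nu$, the density of $u_0$ relative to the standard real Gaussian is

$$q(u)=\mathbb E_g\big|F\big((u+g)/\sqrt2\big)\big|^2 .$$

To check this, polarize and use the functions $e^{\alpha^\top g-|\alpha|^2/2}$ with $\alpha\in\mathbb R^d$. They span a dense subspace of $L^2$, and their transforms are $e^{\alpha^\top z}$. For parameters $\alpha,\alpha'$, both sides equal $\exp((\alpha+\alpha')^\top u/\sqrt2-|\alpha-\alpha'|^2/4)$. By Jensen's inequality and (11), $\mathbb Eq(g)^2\le2$.

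For $0\le\tau\le\tau_0$, (11) and (10) give

$$\mathbb E|f(e^{-i\tau}z)-e^{-i\tau p}f(z)|^2\le\sum_na_n\min(\tau^2(n-p)^2,4)\le125A^2rp\,\varepsilon\le10^{-4}.$$

The total variation distance between two probability densities $|f|^2$ and $|f'|^2$ is at most the $L^2$ distance between $f$ and $f'$. So, under $\nu$, the laws of $u_\tau$ and $u_0$ are within $0.01$ in total variation.

**Step 3: an event of large measure.** Let $E_j$ be the complex span of $\mathrm{Re}\,w_j$ and $\mathrm{Im}\,w_j$. Let $\Pi_n$ be the orthogonal projector onto

$$W_n=\sum_{j\le D}\operatorname{Sym}^n(E_j).$$

This space is invariant under conjugation and has dimension at most $D(n+1)$. Define

$$G=\{z:\ |\Pi_rz^{\otimes r}|\le(\beta\sqrt p)^r\},\qquad\beta=0.01 .$$

We show that $\nu(G)\ge0.96$.

Put $P(u)=\Pi_r\!:\!u^{\otimes r}\!:$. Then $\mathbb E|P(g)|^2=r!\dim W_r\le(4r)^r$. With $L=150(4r)^{r/2}$, Cauchy–Schwarz and Markov's inequality give

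$$\nu(|P(u_0)|>L)\le\sqrt2/150<0.01.$$

By Step 2, $\nu(|P(u_\tau)|>L)\le0.02$ for all $\tau\in[0,\tau_0]$. By Fubini's theorem and Markov's inequality, with $\nu$-probability at least $0.96$, the closed set $\{\tau\in[0,\tau_0]:|P(u_\tau)|\le L\}$ has measure at least $\tau_0/2$.

Fix such a $z$. The set contains points $\tau^{(0)},\dots,\tau^{(r)}$ with $|\tau^{(j)}-\tau^{(l)}|\ge|j-l|\tau_0/(2r)$. As $\tau_0\le1$, the points $e^{2i\tau^{(j)}}$ satisfy the same separation.

Since $u_\tau=(e^{i\tau}z+e^{-i\tau}\bar z)/\sqrt2$, the function $e^{ir\tau}P(u_\tau)$ is a polynomial of degree at most $r$ in $e^{2i\tau}$. Its coefficient of degree $r$ is $2^{-r/2}\Pi_rz^{\otimes r}$. Lagrange interpolation gives

$$2^{-r/2}|\Pi_rz^{\otimes r}|\le L\Big(\frac{2r}{\tau_0}\Big)^r\sum_{j=0}^r\frac1{j!(r-j)!}\le L\Big(\frac{4e}{\tau_0}\Big)^r .$$

Thus $|\Pi_rz^{\otimes r}|\le150(8\sqrt2\,e\sqrt p/A)^r\le(\beta\sqrt p)^r$, and $z\in G$.

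**Step 4: the same event has small measure.** By (6), each coordinate of $T_n$ lies in $W_n$. Write $n=lr+r'$ with $0\le r'<r$. Since $W_n\subset W_r^{\otimes l}\otimes W_{r'}$,

$$|f_n(z)|\le|T_n|\,|\Pi_rz^{\otimes r}|^l\,|\Pi_{r'}z^{\otimes r'}| .$$

Under the complex Gaussian, $\mathbb E|\Pi_{r'}z^{\otimes r'}|^2=r'!\dim W_{r'}\le(\beta^2p)^{r'}4^r$, where we used $r\le\beta^2p$. For $n\ge p/2$, it follows that

$$\mathbb E\,\mathbf 1_G|f_n|^2\le a_n\,4^r\frac{(\beta^2p)^n}{n!}\le a_n(8e\beta^2)^n .$$

By the triangle and Cauchy–Schwarz inequalities, $\mathbf 1_G\sum_{n\ge p/2}f_n$ has $L^2$ norm at most $(\sum_{n\ge1}(8e\beta^2)^n)^{1/2}<0.05$. By (11), $\sum_{n<p/2}f_n$ has norm at most $\sqrt{500\varepsilon}<0.05$. Hence $\nu(G)\le0.01$, contradicting Step 3.

So (10) fails. Since $r\le3\log D$, we conclude that $\varepsilon\ge c/(p\log D)$. ∎

### C.2 Proof of Theorem 9(b)

Put $L^2=\frac13\log D$. For small $c$, the assumptions imply that $p$ is large and $1\le L\le\sqrt p$.

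**The activation.** The operator $\mathcal N=-\frac{d^2}{du^2}+\frac{u^2}4-\frac12$ has eigenfunctions $\mathrm{He}_n(u)e^{-u^2/4}$ with eigenvalues $n$. Let $h$ be a real multiple of the $p$-th eigenfunction. Then $h''=-\Omega h$, where $\Omega=p+\frac12-\frac{u^2}4$. On $[-L,L]$ we have $3p/4\le\Omega\le3p/2$.

The function $\mathcal E=h^2+h'^2/\Omega$ satisfies $\mathcal E'=-h'^2\Omega'/\Omega^2$. Normalize $h$ so that $\mathcal E(0)=1$. Then $1\le\mathcal E\le\Omega(0)/\Omega\le2$ on $[-L,L]$. In particular, $h^2\le2$ and $h'^2\le3p$ there.

Fix a smooth, even, nonzero real function $\chi_0$ supported in $[-1,1]$. Put $\chi(u)=\chi_0(u/L)$ and $\psi=\chi h$. Integration by parts gives

$$2\int\Omega\psi^2=\int\chi^2\Omega\mathcal E+2\int\chi\chi'hh'\ge cpL-C\sqrt p .$$

Hence $\int\psi^2\ge cL$. Moreover, $(\mathcal N-p)\psi=-2\chi'h'-\chi''h$, so

$$\int\big((\mathcal N-p)\psi\big)^2\le\frac{Cp}L,\qquad0\le\int\psi\,(\mathcal N-p)\psi=\int\chi'^2h^2\le\frac CL. \tag{12}$$

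Let $\gamma$ be the standard normal density, and define $\sigma=\psi/(\gamma\int\psi^2)^{1/2}$. Under $\gamma$, we have $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4\le\sup\sigma^2\le Ce^{L^2/2}=CD^{1/6}$.

**Bias.** Let $N$ be a random integer whose probabilities are the squared normalized Hermite coefficients of $\sigma$. For standard normals $U,U'$ with correlation $\rho$, we have $\mathbb E\sigma(U)\sigma(U')=\mathbb E\rho^N$. By (12),

$$\mathbb E(N-p)^2\le Cp/L^2,\qquad|\mathbb EN-p|\le C/L^2 .$$

For $0<\rho\le1$, the function $\phi(n)=\rho^n$ satisfies $|\phi'(p)|\le1/p$, and $|\phi''|\le C/p^2$ on $[p/2,\infty)$. For $n<p/2$, its first-order Taylor remainder at $p$ is at most $2\le8(n-p)^2/p^2$ in absolute value. Therefore

$$|\mathbb E\rho^N-\rho^p|\le\frac{|\mathbb EN-p|}{p}+\frac{C\,\mathbb E(N-p)^2}{p^2}\le\frac{C}{pL^2}.$$

The bound extends to $\rho=0$ by continuity. It extends to negative $\rho$ because $\sigma$ has the parity of $p$, so that $N\equiv p\pmod 2$.

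**Variance.** Take orthonormal $w_1,\dots,w_D\in\mathbb R^d$ and set

$$\Phi(x)=D^{-1/2}\big(\sigma(\sqrt d\,w_j^\top x)\big)_{j\le D}.$$

Then $\hat k(x,y)$ is an average of $D$ independent copies of $\sigma(U)\sigma(U')$. Its standard deviation is at most $(\mathbb E\sigma^4/D)^{1/2}\le CD^{-5/12}$. Since $D\ge p^3$, this is at most $C/(p\log D)$. Adding the bias completes the proof. ∎

## References

- M. L. Agranovsky and Y. Krasnov. Quadratic divisors of harmonic polynomials in $\mathbb R^n$. *Journal d'Analyse Mathématique*, 82, 2000.
- T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14, 1961.
- P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
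- P. Etingof. A uniform proof of the Macdonald–Mehta–Opdam identity for finite Coxeter groups. *Mathematical Research Letters*, 17, 2010.
- I. García-Marco, P. Koiran, T. Pecatte, and S. Thomassé. On the complexity of partial derivatives. *STACS*, 2017.
- M. Gaudin. Une démonstration simplifiée du théorème de Wick en mécanique statistique. *Nuclear Physics*, 15, 1960.
- A. Gupta, P. Kamath, N. Kayal, and R. Saptharishi. Approaching the chasm at depth four. *Journal of the ACM*, 61, 2014.
- R. Hamid, Y. Xiao, A. Gittens, and D. DeCoste. Compact random feature maps. *ICML*, 2014.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081, 2012.
- N. Kayal, C. Saha, and R. Saptharishi. A super-polynomial lower bound for regular arithmetic formulas. *STOC*, 2014.
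- N. Kayal, N. Limaye, C. Saha, and S. Srinivasan. An exponential lower bound for homogeneous depth four arithmetic formulas. *SIAM Journal on Computing*, 46, 2017.
- R. A. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952, 2023.
- R. A. Meyer, W. Swartworth, and D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1996.
- T. H. Pate. An inequality involving permanents of certain partitioned matrices. *Linear Algebra and its Applications*, 58, 1984.
- J. Pennington, F. X. Yu, and S. Kumar. Spherical random features for polynomial kernels. *NeurIPS*, 2015.
- N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
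- A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.
- J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023.
- J. Wacker, M. Kanagawa, and M. Filippone. Improved random features for dot product kernels. *Journal of Machine Learning Research*, 25, 2024.
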